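# How Many Decision Rules Does an Almost Sure Constraint Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When total damage must stay within a budget $\Delta$ with probability one, an optimal policy of a Markov decision process may change its decision rule at every value of the remaining budget. We ask how many rules, each used on an interval of budgets, are needed to come within $\varepsilon$ of the optimum. The answer is bounded independently of $\Delta$, the number of actions and the transition probabilities. With $n$ states, $\Omega(n/\varepsilon)$ rules can be necessary, while $O(n\varepsilon^{-2}\log(1/\varepsilon))$ and $O(n^3\varepsilon^{-1}\log^2(n/\varepsilon))$ both suffice. The number is therefore linear in $n$ for fixed $\varepsilon$, and linear in $1/\varepsilon$ up to logarithms for fixed $n$. The upper bounds rest on two properties of the optimal return: a sharp bound on the marginal value of the budget, and a bound on how fast that value can fall.

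**Keywords:** Constrained MDPs, almost sure constraints, policy complexity, nonexpansive maps.

## 1 Introduction

Safety requirements in reinforcement learning are usually imposed in expectation, and then one stationary decision rule is optimal (Altman, 1999). Castellano et al. (2022) require instead that no trajectory accumulate more than $\Delta$ units of damage. They show that stationary policies are then inadequate, and that it is enough to let the action depend on the remaining budget. The resulting policy is a table of $\Delta+1$ decision rules.

This paper asks how much of that table is needed. We allow the controller to split the budgets into $N$ intervals and use one rule on each. Exact optimality can force $N$ to be of order $\Delta$. For accuracy $\varepsilon$, we show that $N$ need not grow with $\Delta$, and we determine its exponent in the number of states $n$ and its exponent in $1/\varepsilon$.

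Exact solutions are known to be complex. Bruyère et al. (2014) show that combining a worst-case guarantee with an expected objective takes pseudo-polynomial memory. McMahan and Zhu (2024) prove hardness for anytime constraints, and Balaji et al. (2019) for finite horizons written in binary. Policies that are constant on intervals of a counter appear in Blahoudek et al. (2020), for qualitative objectives, and in Ajdarów et al. (2025), who study their verification and synthesis. The closest approximation result we know is due to Chatterjee and Ibsen-Jensen (2012): for finite-horizon reachability with fair coin tosses, a counter with $O(2^n\log(1/\varepsilon))$ values suffices. That bound relies on the probabilities being bounded below, which we do not assume.

Our constructions use the implicit Euler scheme for nonexpansive maps, whose probabilistic form is the randomized horizon of Carr (1998). Its classical error after $N$ steps is of order $N^{-1/2}$ (Crandall and Liggett, 1971), which leads to $\varepsilon^{-2}$ rules. Reaching $\varepsilon^{-1}$ takes a new second-order estimate.

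Linear dependence on $n$ takes a sharp bound on the value of the last $m$ units of budget. A total variation argument in the style of Zhang et al. (2024) gives order $nm/\Delta$, and we prove $(m\sqrt n+n)/\Delta$. For uncontrolled chains, Norris et al. (2017) bound the probability that a hitting time equals $t$ by $n/t$, and by $\sqrt{2n}/t$ under reversibility. Chiclana (2026) shows that the first bound fails for windows of length $n$. Our extremal examples adapt those of Norris et al., but their spectral method is unavailable once a controller optimizes.

**Paper outline**: Section 2 states the problem and proves the lower bound. Section 3 studies the optimal return as a function of the budget, and Section 4 derives the two upper bounds. Section 5 gives examples showing that the marginal value bound is sharp, and Section 6 concludes.

**Proofs**: Arguments that are only sketched in the text are given in full in the appendix.

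## 2 Problem formulation

Consider an MDP with $n$ states, finitely many actions, rewards $R_{t+1}$ with finite means, and damage $D_{t+1}\in\{0,1\}$. One state is terminal and yields neither reward nor damage. As in Castellano et al. (2022), every policy reaches it with probability one. Let

$$V(s,\Delta)=\max_\pi\ \mathbb E_\pi\Big[\sum_{t\ge0}R_{t+1}\,\Big|\,S_0=s\Big]\quad\text{s.t.}\quad P_\pi\Big(\sum_{t\ge0}D_{t+1}\le\Delta\,\Big|\,S_0=s\Big)=1, \tag{1}$$

where the maximum is over history-dependent policies. The remaining budget is $K_t=\Delta-\sum_{j=1}^tD_j$.

We use two facts from that paper. A policy is feasible exactly when it keeps $k_*(S_t,A_t)\le K_t$ almost surely, where $k_*(s,a)$ is the minimal budget of the pair $(s,a)$. The minimal budget satisfies

$$k_*(s,a)=\max_{(s',d):\,p(s',d\mid s,a)>0}\Big[d+\min_{a'}k_*(s',a')\Big]. \tag{2}$$

Call a pair *live* if $k_*(s,a)<\infty$, and call a state live if it has a live action. We assume $\Delta>n$, since otherwise the full table has at most $n+1$ rules. Set

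$$H=\Delta-n,\qquad \rho=\max_{s\text{ live}}\big[V(s,\Delta)-V(s,n)\big].$$

Errors are measured relative to $\rho$, which is finite by Lemma 4 below. If returns lie in $[0,1]$, then $\rho\le1$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1 ($N$-rule policy).** A policy has $N$ rules if $\{0,\dots,\Delta\}$ can be split into at most $N$ intervals so that the law of $A_t$ depends only on $S_t$ and on the interval containing $K_t$.

**Definition 2 (Approximate adequacy).** $N(n,\varepsilon)$ is the least $N$ with the following property. For every MDP with $n$ states, every $\Delta>n$ and every live initial state $s$, some feasible $N$-rule policy earns at least $V(s,\Delta)-\varepsilon\rho$.

We begin with a counterexample in which the best action flips between every two consecutive budgets.

**Proposition 3 (Few rules are not adequate).** If $n\ge8$ and $0<\varepsilon\le10^{-3}$, then $N(n,\varepsilon)\ge n/(2560\,\varepsilon)$, even with two actions.

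*Proof.* Let
$$\ell=\lfloor (n-2)/3\rfloor,\qquad h=\lceil 1/(128\varepsilon)\rceil-1,\qquad \Delta=h\ell,\qquad q=1/(2h).$$
Then $\ell\ge\max\{2,n/5\}$ and $h\ge\max\{7,1/(256\varepsilon)\}$, so $\Delta>n$. The MDP has the terminal state, the three groups below, and unreachable states that bring the total to $n$.

- *Payoff states $z_0,\dots,z_\ell$.* Action `go` causes damage and moves from $z_i$ to $z_{i-1}$. At $z_0$ it causes damage and makes an *attempt*: with probability $q$ the episode ends with reward 1, and otherwise the state becomes $z_{\ell-1}$.
- *Choice states $x_0,\dots,x_{\ell-1}$.* From $x_i$, action `A` moves to $z_i$. Action `B` ends the episode with reward 1 with probability $q/2$, and otherwise moves to $z_{i+1}$. Neither causes damage.
- *Entry states $e_0,\dots,e_{\ell-1}$.* From $e_i$, action `go` moves without damage to $x_i$ or $x_{i-1}$, each with probability $1/(4\Delta)$. Otherwise it causes damage and moves to $e_{i-1}$. These indices are taken modulo $\ell$.

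Payoff and entry states also have an action `quit`, which terminates with no reward or damage. The episode starts at $e_0$. Returns lie in $[0,1]$, so $\rho\le1$.

From $z_i$, budget $k$ pays for $\lceil (k-i)/\ell\rceil_+$ attempts. Fix $k=i+j\ell\in\{1,\dots,\Delta-1\}$ with $0\le i<\ell$, and let $f=(1-q)^j\ge1/2$. At $x_i$, action `B` is worth $1-(1-q/2)f$ at both budgets $k$ and $k+1$. Action `A` is worth $1-f$ at budget $k$ and $1-(1-q)f$ at budget $k+1$. Any rule used at both budgets therefore has regrets at $x_i$ that sum to $qf/2\ge1/(8h)$.

At entry states it is optimal to play `go` while the budget is positive, and quitting earlier only lowers the return of any policy. Playing `go` reaches $x_i$ with budget $k$, and with budget $k+1$, each with probability at least
$$\frac1{4\Delta}\Big(1-\frac1{2\Delta}\Big)^\Delta\ge\frac1{8\Delta}.$$
If $N\le\Delta/2$, then at least $\Delta/2$ of the pairs $\{k,k+1\}$ share a rule. The loss is at least $1/(128h)>\varepsilon$. Hence $N(n,\varepsilon)>h\ell/2\ge n/(2560\varepsilon)$. ∎

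## 3 The value of the budget

This section shows that $V(s,\cdot)$ is regular in a way that depends only on $n$. Vectors are indexed by live states, inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm. A scalar added to a vector is added to every coordinate.

### 3.1 One unit of budget as an operator

From now on a *rule* $\pi$ assigns a live action to each live state. Follow $\pi$ until the first damage or until termination. Let $r_\pi$ be the expected reward collected, including that last step, and let $P_\pi$ be the stochastic matrix giving the state reached. Define

$$F_\pi w=r_\pi+P_\pi w,\qquad Fw=\max_\pi F_\pi w,\qquad v_k=V(\cdot,n+k).$$

**Lemma 4 (Level operator).** With budget at least $n$, the permitted actions are exactly the live ones. Every $w$ has a *greedy* rule $\pi$, meaning $F_\pi w=Fw$. The map $F$ is monotone, convex and nonexpansive, and it commutes with adding constants. Moreover $v_{k+1}=Fv_k\ge v_k$, and

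$$\|v_{k+1}-v_k\|\le \frac{n\rho}{k}\quad(1\le k\le H),\qquad v_k\le v_H+\frac{\rho k}{H}\quad(k\ge0). \tag{3}$$

*Proof (sketch).* A finite minimal budget is at most $n$. The recursion follows by conditioning on the first damage. ∎

### 3.2 The marginal value

Under a constraint in expectation, the optimal return is concave in the budget, and this bounds its marginal value. Under (1) concavity fails. The next theorem replaces it.

**Theorem 5 (Marginal value of the budget).** For every live $s$ and $1\le m\le H$,

$$V(s,\Delta)-V(s,\Delta-m)\le\frac{12\,m\sqrt n+5n}{H}\,\rho .$$

*Proof (sketch).* Treat the increments of $v_k(s)$ as arrivals to a queue served at rate $\lambda$. After a short initial period, nonexpansiveness prevents the longest of the $n$ queues from growing. If one state has the longest queue at two service rates, its queue must shrink at the faster rate. Each state is busy for only a limited time, so among $\sqrt n$ rates such coincidences are frequent. ∎

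### 3.3 How fast the marginal value can fall

The sequence $v_k$ can oscillate, as it does in Proposition 3. We compare it with a smoothed sequence.

**Definition 6 (Implicit step).** For $\sigma>0$, $J_\sigma w$ is the unique solution $z$ of $z=w+\sigma(Fz-z)$.

**Lemma 7 (Implicit steps are random-length steps).** Let $L_1,L_2,\dots$ be independent geometric variables on $\{0,1,\dots\}$ with mean $\sigma$, and let $T_j=L_1+\dots+L_j$.

(a) If $\pi_i$ is greedy for $J_\sigma^iw$, then $J_\sigma^jw=\mathbb E[F_{\pi_j}^{L_j}\cdots F_{\pi_1}^{L_1}w]\le\mathbb E[F^{T_j}w]$.

(b) If $0\le Fw-w\le M$ and $z=J_\sigma w$, then $z\ge w$ and $0\le Fz-z\le M$.

(c) $J_\sigma^jv_0\ge v_k-\rho\,P(T_j<k)$ for $0\le k\le H$.

*Proof (sketch).* The equation for $z$ is a monotone contraction, and unrolling it produces the geometric law. ∎

**Lemma 8 (Second-order estimate).** Suppose $0\le Fw_0-w_0\le M$. Let $w_k=J_1^kw_0$ and $u_k=Fw_k-w_k$, so that $u_k=w_k-w_{k-1}$ for $k\ge1$. Then

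$$u_{k+1}\ge u_k-\frac{10nM}{k+1}\qquad(k\ge0), \tag{4}$$

$$\|F^kw_0-w_k\|\le11n^2M(1+\ln k)\qquad(k\ge1). \tag{5}$$

*Proof (sketch).* For each $\theta\in[0,1]$, convexity of $F$ makes $\max_s[(1-\theta)u_k(s)-u_{k+1}(s)]$ nonincreasing in $k$. As a function of $\theta$, this maximum has at most $n$ linear pieces. That forces the area under it to decay at a definite rate. ∎

The dimension-free counterpart of (5) is of order $M\sqrt k$. Lemma 8 has the following consequence for $V$ itself.

**Theorem 9 (Returns diminish slowly).** For every live $s$ and $1\le m\le H/8$,

$$2V(s,\Delta-m)-V(s,\Delta)-V(s,\Delta-2m)\le C\rho\Big(\frac{n^2m^2}{H^2}+\frac{n^3\log H}{H}\Big).$$

*Proof.* Apply Lemma 8 with $w_0=v_a$, $a=\lceil H/2\rceil$ and $M=2n\rho/H$, as (3) allows. Let $j=H-a-2m$. For $k\ge j$ we have $k+1\ge H/4$, so (4) gives $u_k-u_{k+1}\le80n^2\rho/H^2$. Hence
$$2w_{j+m}-w_j-w_{j+2m}=\sum_{i=1}^m(u_{j+i}-u_{j+m+i})\le \frac{80n^2m^2\rho}{H^2}.$$
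By (5), replacing each $w_k$ by $v_{a+k}$ costs $O(n^3\rho\log H/H)$. ∎

For fixed $n$ and $\log\Delta\ll m\ll\Delta$, the right side is $o(\rho m/\Delta)$. So $V$ has no concave corners at these scales. Under a constraint in expectation the value is concave and piecewise linear, and all its corners are of that kind.

## 4 Near-optimal policies with few rules

**Definition 10 (Plan).** A plan with $N$ pieces is a composition $\Phi=F_{\pi_N}^{L_N}\cdots F_{\pi_1}^{L_1}$. Its length is $L_1+\dots+L_N$.

A plan of length at most $H$ defines a policy as follows.

1. Use $\pi_N$ for the first $L_N$ units of damage, then $\pi_{N-1}$ for the next $L_{N-1}$, and so on.
2. Use a rule $\pi_0$ greedy for $v_0$ until the budget equals $n$.
3. Use an optimal rule at each of the budgets $n,\dots,0$.

This policy has at most $N+n+2$ rules, and it is feasible by Lemma 4. It earns at least $\Phi v_0$, because $F_{\pi_0}v_0\ge v_0$. It therefore suffices to find plans with $\Phi v_0$ close to $v_H$.

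**Theorem 11 (Linear in the number of states).** For $0<\varepsilon\le1/2$, $N(n,\varepsilon)\le Cn\varepsilon^{-2}\log(1/\varepsilon)$.

*Proof (sketch).* By Lemma 7, $N$ implicit steps equal the average of a random plan. Its length has relative fluctuations of order $N^{-1/2}$. By Theorem 5, leaving room for them costs order $\rho\sqrt{n/N}$, up to a logarithm. ∎

**Theorem 12 (Nearly linear in the accuracy).** For $0<\varepsilon\le1/2$, $N(n,\varepsilon)\le Cn^3\varepsilon^{-1}\log^2(n/\varepsilon)$. One policy achieves this from all live initial states.

*Proof (sketch).* On each block of budgets, use a rule that is greedy for the smoothed value $w_k$. By (4), the losses are of second order in the block length on average. By (5), following $w_k$ instead of $v_k$ costs little. ∎

Together with Proposition 3, these theorems give the main result.

**Corollary 13 (Number of rules).** For $n\ge8$ and $0<\varepsilon\le10^{-3}$,

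$$c\,\frac n\varepsilon\ \le\ N(n,\varepsilon)\ \le\ C\min\Big\{\frac{n\log(1/\varepsilon)}{\varepsilon^2},\ \frac{n^3\log^2(n/\varepsilon)}{\varepsilon}\Big\}.$$

**Remark 14 (Feasibility remains exact).** Only the return is approximated. The controller still counts damage exactly and satisfies the constraint with probability one. What shrinks is its table, from $n(\Delta+1)$ actions to $nN$ actions and $N-1$ thresholds.

**Remark 15 (Uncertain kernels).** The proof of Theorem 5 does not use convexity of $F$. Suppose an adversary picks each transition law from a finite set of kernels with the same support as $p$. Then $k_*$ is unchanged, and the level operator is still monotone and commutes with constants. Theorem 5 therefore also holds for the worst-case return.

## 5 Examples

Two MDPs show that both terms of Theorem 5 are needed. They adapt the cycle (credited there to Kozma and Zeitouni) and the pure-birth chain of Norris et al. (2017). Let $n\ge17$, $\Delta\ge2n$, $1\le m\le H$ and $\ell=n-1$. Both examples have $\rho\le1$.

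**A cycle.** Keep only the payoff states $z_0,\dots,z_{\ell-1}$ of Proposition 3, with $h=\lceil\Delta/\ell\rceil$ and $q=1/(2h)$. Start from $z_i$ with $i=\Delta-1-(h-1)\ell$. The last unit of budget pays for attempt number $h$, so it is worth $q(1-q)^{h-1}\ge\ell/(8\Delta)$.

**A line.** Place $\ell$ states in a row, each with a `quit` action. Action `go` causes damage and advances with probability $\ell/(4\Delta)$. Leaving the last state ends the episode with reward 1.

The first state has value $P(\tau\le k)$ at budget $k$, where $\tau$ has mean $4\Delta$ and variance at most $16\Delta^2/\ell$. By Chebyshev's inequality, $|\tau-4\Delta|\le8\Delta/\sqrt\ell$ with probability at least $3/4$. This range is covered by at most $1+17\Delta/(m\sqrt\ell)$ windows $(t-m,t]$ with $t\ge2\Delta$. One of them has probability at least $c\min\{1,m\sqrt n/\Delta\}$. Since $\|V(\cdot,t)-V(\cdot,t-m)\|$ is nonincreasing for $t\ge\Delta$, some state gains at least this much at $t=\Delta$.

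The worst-case value of the last $m$ units is therefore of order $\rho\min\{1,(m\sqrt n+n)/\Delta\}$. A concave value function would allow only $\rho m/H$.

## 6 Conclusions

An almost sure constraint can force an optimal policy to distinguish every budget, but a near-optimal policy needs only a bounded number of rules. That number is $\Theta(n)$ for fixed small $\varepsilon$, and it is $1/\varepsilon$ up to logarithms for fixed $n\ge8$. Both facts follow from regularity of the optimal return that holds for all transition probabilities. We have not determined the joint dependence on $n$ and $\varepsilon$. In particular, it remains open whether $O(n/\varepsilon)$ rules always suffice.

## References

- M. Ajdarów, J. Main, P. Novotný, M. Randour. Taming infinity one chunk at a time: concisely represented strategies in one-counter MDPs. ICALP, 2025.
- E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.
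- N. Balaji, S. Kiefer, P. Novotný, G. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP, 2019. arXiv:1807.04920.
- D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 1991.
- F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda, U. Topcu. Qualitative controller synthesis for consumption Markov decision processes. CAV, 2020. arXiv:2005.07227.
- V. Bruyère, E. Filiot, M. Randour, J.-F. Raskin. Meet your expectations with guarantees: beyond worst-case synthesis in quantitative games. STACS, 2014.
- P. Carr. Randomization and the American put. *Rev. Financ. Stud.*, 1998.
- A. Castellano, H. Min, J. Bazerque, E. Mallada. Reinforcement learning with almost sure constraints. L4DC, 2022. arXiv:2112.05198.
- K. Chatterjee, R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. 2012. arXiv:1209.3617.
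- R. Chiclana. Nonconcentration of hitting times for random walks on graphs. 2026. arXiv:2605.17513.
- M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 1971.
- J. McMahan, X. Zhu. Anytime-constrained reinforcement learning. AISTATS, 2024. arXiv:2311.05511.
- J. Norris, Y. Peres, A. Zhai. Surprise probabilities in Markov chains. *Combin. Probab. Comput.*, 2017. arXiv:1408.0822.
- Z. Zhang, J. Lee, Y. Chen, S. Du. Horizon-free regret for linear Markov decision processes. ICLR, 2024. arXiv:2403.10738.

## Appendix

### Proof of Lemma 4

Write $k_*(s)=\min_ak_*(s,a)$. Start from a live state and always play a minimizing action. By (2), $k_*(S_{t+1})\le k_*(S_t)-D_{t+1}$. Since $k_*(\cdot)$ takes at most $n$ values, at most $n-1$ units of damage occur. Thus $k_*(s)\le n-1$ at live states. By (2), live pairs lead only to live states and satisfy $k_*(s,a)\le n$. This proves the first claim.

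Given $w$, stop at the first damage or at termination, and pay $w$ at the state reached. This is a stochastic shortest path problem in which every policy is proper. One deterministic rule is therefore optimal at all states, among all policies (Bertsekas and Tsitsiklis, 1991). This gives greedy rules, and conditioning on the first damage gives $v_{k+1}=Fv_k$. A larger budget admits more policies, so $v_{k+1}\ge v_k$. The listed properties of $F$ hold for any maximum of affine maps with stochastic matrices.

The norms $\|v_{j+1}-v_j\|$ are nonincreasing. For $k\le H$, the first $k$ of them sum to at most $\sum_s(v_k-v_0)(s)\le n\rho$, which gives the first part of (3). The second part follows because $\|v_{j+H}-v_j\|\le\rho$ for all $j$. ∎

If $\rho=0$, then $v_k$ is constant and the claims involving $\rho$ are trivial. **From here on we scale the rewards so that $\rho=1$.**

### Proof of Theorem 5

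Let $\eta=\|v_H-v_{H-m}\|\le1$, and assume $\eta>0$. Put
$$G=\lfloor\sqrt n\rfloor,\qquad \lambda_0=\frac{\eta}{4m},\qquad \delta=\frac{\lambda_0}{G},\qquad \lambda_i=\lambda_0+i\delta\quad(0\le i\le G).$$
Then $\lambda_im\le\eta/2$ for all $i$. For $0\le k\le H$ define
$$y_k^i(s)=\max_{0\le a\le k}\big[v_k(s)-v_a(s)-\lambda_i(k-a)\big]\in[0,1],\qquad \psi_k^i=\max_sy_k^i(s).$$
These satisfy Lindley's queueing recursion

$$y_{k+1}^i=\big(y_k^i+v_{k+1}-v_k-\lambda_i\big)_+. \tag{6}$$

Let $I$ be the set of integers in $[1/\lambda_0,H]$. If $I$ is empty, then $\eta<4m/H$ and we are done.

*The longest queue does not grow.* Let $k,k+1\in I$. By nonexpansiveness, each term of $\psi_{k+1}^i$ with $a\ge1$ is at most $\|v_k-v_{a-1}\|-\lambda_i(k-a+1)\le\psi_k^i$. The terms with $a=0$ are negative. So $\psi^i$ is nonincreasing on $I$, and there
$$\psi_k^i\ge\psi_H^i\ge\eta-\lambda_im\ge\eta/2.$$

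*Choosing a rate.* Call $s$ *busy* at time $k$ if $y_k^0(s)>0$. Summing (6) shows that each state is busy at most $1/\lambda_0$ times. For $k\in I$, fix a maximizer $s(k,i)$ of $y_k^i$. It is busy, since $y_k^0\ge y_k^i$.

Call $k$ *new for $i$* if $s(k,i)\ne s(k,i')$ for all $i'<i$. For each $k$, the number of such $i$ is at most the number of busy states. Hence some $i$ has at most $n/((G+1)\lambda_0)\le\sqrt n/\lambda_0$ new times. Fix this $i$ and write $s_k=s(k,i)$.

*Most maximizers recur.* Call $k\in I$ *last* if $s_{k+j}\ne s_k$ for all $1\le j\le m$ with $k+j\le H$. The last times belonging to one state are more than $m$ apart. After each of them, that state stays busy for $m$ steps or until time $H$, because $\eta/2-\lambda_0m>0$. So each state has at most $1+1/(\lambda_0m)\le5/\eta$ last times.

*Progress at all other times.* Suppose $k$ is neither new nor last. Then $s=s_k$ equals $s(k,i')$ for some $i'<i$, and it equals $s_{k+j}$ for some $1\le j\le m$. Let $g=v_{k+j}(s)-v_k(s)$. By (6),
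$$\psi_k^{i'}\ge\psi_{k+j}^{i'}\ge y_{k+j}^{i'}(s)\ge\psi_k^{i'}+g-\lambda_{i'}j,$$
so $g\le(\lambda_i-\delta)j$. Since $y_k^i(s)\ge\eta/2\ge\lambda_ij$, the positive part in (6) has no effect during these $j$ steps. Therefore

$$\psi_{k+j}^i=y_{k+j}^i(s)=\psi_k^i+g-\lambda_ij\le\psi_k^i-\delta j. \tag{7}$$

*Counting.* Walk through $I$ from left to right. Advance by one from a new or last time, and by the corresponding $j$ from any other time. By (7), moves of the second kind have total length at most $1/\delta\le\sqrt n/\lambda_0$. Hence
$$H-\frac1{\lambda_0}\le|I|\le\frac{2\sqrt n}{\lambda_0}+\frac{5n}{\eta}.$$
Substituting $\lambda_0=\eta/(4m)$ gives $\eta H\le12m\sqrt n+5n$. ∎

### Proof of Lemma 7

Let $q=1/(1+\sigma)$. Then $J_\sigma w$ is the fixed point of the monotone contraction $z\mapsto qw+(1-q)Fz$.

(a) If $\pi$ is greedy for $z=J_\sigma w$, then $z=qw+(1-q)F_\pi z$. This affine equation has a unique solution, and $\mathbb E[F_\pi^{L_1}w]$ solves it. The case of general $j$ follows because the maps are affine and the $L_i$ are independent. The inequality follows from $F_\pi\le F$ and monotonicity.

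(b) The contraction moves $w$ up and moves $w+\sigma M$ down. Hence $0\le z-w\le\sigma M$. Now use $z-w=\sigma(Fz-z)$.

(c) Let $\phi_j(k)=P(T_j<k)$. The claim holds for $j=0$ by the definition of $\rho$, and for $k=0$ by (b). For $j,k\ge1$, conditioning on whether $L_j=0$ gives $\phi_j(k)=q\phi_{j-1}(k)+(1-q)\phi_j(k-1)$. By induction on $j+k$,
$$J_\sigma^jv_0=qJ_\sigma^{j-1}v_0+(1-q)FJ_\sigma^jv_0\ge q\big(v_k-\phi_{j-1}(k)\big)+(1-q)\big(Fv_{k-1}-\phi_j(k-1)\big).$$
The right side equals $v_k-\phi_j(k)$. ∎

### Proof of Lemma 8

By Lemma 7(b), $0\le u_k\le M$. The case $M=0$ is trivial, so assume $M>0$. Let $c_k=u_k-u_{k+1}$ and $\gamma_k=\max_sc_k(s)_+\le M$. For $\theta\in[0,1]$ define
$$y_k^\theta=(1-\theta)u_k-u_{k+1}=c_k-\theta u_k,\qquad \psi_k(\theta)=\max_sy_k^\theta(s).$$

*A maximum principle.* Fix $k\ge1$ and let $z=[(1-\theta)w_{k-1}+w_{k+1}]/(2-\theta)$. Then $y_k^\theta=(2-\theta)(w_k-z)$. Suppose $s$ maximizes $y_k^\theta$. Then $w_k\le z+(w_k-z)(s)$. Applying $F$ and then using convexity gives
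$$u_k(s)\le(Fz-z)(s)\le\frac{(1-\theta)u_{k-1}(s)+u_{k+1}(s)}{2-\theta}.$$
This rearranges to

$$y_{k-1}^\theta(s)-y_k^\theta(s)=(1-\theta)c_{k-1}(s)-c_k(s)\ge0. \tag{8}$$

In particular $\psi_k\le\psi_{k-1}$.

*Decay of the area.* Let $A_k=\int_0^1\psi_k(\theta)_+\,d\theta$. Since $\gamma_k-\theta M\le\psi_k(\theta)_+\le(1-\theta)M$, the number $a_k=\sqrt{2A_k/M}$ lies in $[\gamma_k/M,1]$.

The function $\psi_k$ is a maximum of at most $n$ affine functions. The set where it is positive therefore splits into at most $n$ intervals, each with its own maximizing state $s$. Let the interval of $s$ have length $\ell_s>0$ and right endpoint $\theta_s$. On it, $c_k(s)\ge\psi_k(\theta)>0$.

By continuity, (8) holds at $\theta_s$, so $0<c_k(s)\le(1-\theta_s)c_{k-1}(s)$. On the interval of $s$ it follows that
$$\psi_{k-1}(\theta)-\psi_k(\theta)\ge(\theta_s-\theta)c_{k-1}(s)\ge(\theta_s-\theta)c_k(s).$$
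Also $A_k\le\sum_sc_k(s)\ell_s$, where the sum runs over these states. If $A_k>0$, integration and the Cauchy–Schwarz inequality give
$$2(A_{k-1}-A_k)\ge\sum_sc_k(s)\ell_s^2\ge\frac{A_k^2}{n\gamma_k}\ge\frac{Ma_k^3}{4n}.$$

Thus $a_{k-1}^2\ge a_k^2(1+x)$ with $x=a_k/(4n)\le1/4$. On this range $1-(1+x)^{-1/2}\ge2x/5$, so $1/a_k-1/a_{k-1}\ge1/(10n)$. Since $a_0\le1$, we obtain $\gamma_k\le Ma_k\le10nM/(k+1)$. If $A_k=0$, then $\gamma_k=0$. This proves (4).

*Comparison with $F^k$.* We have $w_{j+1}-Fw_j=u_{j+1}-u_j$. This vector is at least $-\gamma_j$. It is at most $\sum_s[u_{j+1}(s)-u_j(s)+\gamma_j]$, since every term of that sum is nonnegative. Because $F$ is monotone and commutes with constants, these errors add, and the upper ones telescope:
$$-\sum_{j<k}\gamma_j\le w_k-F^kw_0\le nM+n\sum_{j<k}\gamma_j.$$
Finally, $\sum_{j<k}\gamma_j\le10nM(1+\ln k)$, which gives (5). ∎

### Proof of Theorem 11

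Let $\varepsilon\le1/4$ and $N=\lceil32n\varepsilon^{-2}\ln(1/\varepsilon)\rceil$. We find a plan with at most $N$ pieces that loses at most $30\varepsilon$ at the given state $s$. Rescaling $\varepsilon$ then proves the theorem.

If $H\le N$, use $H$ greedy pieces of length one. Otherwise let $m=\lceil\varepsilon H/\sqrt n\rceil\le H/2$ and $\sigma=(H-m)/N$. Let $\Phi$ be the random plan of Lemma 7(a) with $w=v_0$ and $j=N$. Its length is $T=T_N$.

With $q=1/(1+\sigma)$, we have $P(T\le t)=P(\mathrm{Bin}(t+N,q)\ge N)$. Put $\beta=m/(N+H-m)$, which lies in $[\varepsilon/(2\sqrt n),1]$. The binomial has mean $N(1+\beta)$ at $t=H$ and mean $N(1-\beta)$ at $t=H-2m$. Chernoff's bounds give
$$\max\{P(T>H),\,P(T<H-2m)\}\le e^{-N\beta^2/4}\le\varepsilon^2.$$

Let $X=v_H(s)-(\Phi v_0)(s)$. By Lemma 7(a), Lemma 7(c) and Theorem 5,
$$\mathbb EX\le\frac{24m\sqrt n+5n}{H}+\varepsilon^2\le24\varepsilon+\frac{29n}{N}+\varepsilon^2\le26\varepsilon.$$
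Since $\Phi v_0\le v_T$, (3) gives $X\ge-T/H$. Also $\mathbb ET^2=(N\sigma)^2+N\sigma(1+\sigma)\le3H^2$. By Cauchy–Schwarz, $\mathbb E[X;\,T>H]\ge-2\varepsilon$.

Hence $\mathbb E[X;\,T\le H]\le28\varepsilon$, while $P(T\le H)\ge15/16$. Some realization therefore has $T\le H$ and $X\le30\varepsilon$. ∎

### Proof of Theorem 12

Let $B\ge4$ be a power of two. We build a plan of length at most $H$, with $O(B\log B)$ pieces, that loses $O(n^3\log B/B)$ at every state. Taking $B$ of order $n^3\varepsilon^{-1}\log(n/\varepsilon)$ then proves the theorem.

If $H\le2B$, use $H$ greedy pieces of length one. Otherwise let $a$ be the largest power of two not exceeding $\max\{B,H/B^3\}$. Then $B\le a\le H/2$ and $H\le2B^3a$.

*Step 1: reaching $v_a$.* We find a plan $\Phi_0$ with at most $B$ pieces and length at most $a+H/B$ such that $\Phi_0v_0\ge v_a-4n/B$. If $a=B$, use $B$ greedy pieces of length one.

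If $a>B$, then $a\le H/B^3$. Put $\sigma=Ba$, $\Lambda=B^2a\le H/B$ and $z=J_\sigma v_0$. A geometric variable of mean $\sigma$ is below $a$ with probability at most $a/\sigma$. So Lemma 7 and (3) give
$$z\ge v_a-1/B,\qquad v_0\le z\le v_0+2.$$
Let $\pi$ be greedy for $z$, and let $u=Fz-z=(z-v_0)/\sigma\ge0$. Then
$$\sum_{L<\Lambda}P_\pi^Lu=F_\pi^\Lambda z-z\le v_\Lambda+2-v_0\le3.$$
Summing over states shows that some $L<\Lambda$ has $\|P_\pi^Lu\|\le3n/\Lambda$. For this $L$,
$$F_\pi^Lv_0=F_\pi^Lz-\sigma P_\pi^Lu\ge z-3n/B\ge v_a-4n/B.$$
Take $\Phi_0=F_\pi^L$.

*Step 2: the smoothed sequence.* Define $w_k$ and $u_k$ as in Lemma 8, with $w_0=v_a$. The norms $\|u_k\|$ are nonincreasing by Lemma 7(b), and $\|u_0\|\le n/a$ by (3). For $1\le k\le H$, Lemma 7(a) and (3) give $w_k\le v_H+(a+k)/H\le w_0+3$. Hence $k\|u_k\|\le\sum_s(w_k-w_0)(s)\le3n$, and so

$$\|u_k\|\le\min\{n/a,\ 3n/k\}. \tag{9}$$

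By (5), and since $a\ge B$ and $H\le2B^3a$,

$$\|v_{a+k}-w_k\|\le\frac{11n^3(1+\ln H)}{a}=O\Big(\frac{n^3\log B}{B}\Big)\qquad(k\le H). \tag{10}$$

*Step 3: following it in blocks.* The first block is $[0,a/B]$. For each power of two $t$ with $a/B\le t\le H$, cut $[t,2t]$ into blocks of length $L=\max\{1,t/B\}$. On a block $[k,k+L]$, use a rule $\pi$ greedy for $w_k$. The *loss* of the block is the largest coordinate of $w_{k+L}-F_\pi^Lw_k$. Losses add under composition, because each $F_\pi$ is monotone and commutes with constants.

We have $F_\pi^Lw_k=w_k+\sum_{j<L}P_\pi^ju_k\ge w_k$. By (9), the first block therefore loses at most $n/B$.

Now fix $t$, and let $M_t=\|u_{\lfloor t/2\rfloor}\|$ and $\Gamma=20nM_t/t$. By (9), $LM_t\le6n/B$. Restarting Lemma 8 at time $\lfloor t/2\rfloor$ gives

$$u_{j+1}\ge u_j-\Gamma\qquad(j\ge t-1). \tag{11}$$

Take a block $[k,k+L]\subset[t,2t]$. Since $\pi$ is greedy for $w_k$,
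$$w_{k-1}+u_{k-1}=Fw_{k-1}\ge F_\pi w_{k-1}=w_k+u_k-P_\pi u_k.$$
Thus $P_\pi u_k\ge2u_k-u_{k-1}\ge u_k-\Gamma$. Iterating gives $P_\pi^ju_k\ge u_k-j\Gamma$, so
$$F_\pi^Lw_k\ge w_k+Lu_k-\Gamma L^2/2.$$

In the other direction, let $e=u_{k+L}-u_k+\Gamma L$. By (11), $e\ge0$ and $u_{k+j}\le u_k+e$ for $1\le j\le L$. Hence $w_{k+L}\le w_k+Lu_k+Le$, and the block loses at most $L\sum_se(s)+\Gamma L^2/2$.

Sum this bound over any initial run of blocks in $[t,2t]$. There are at most $t/L$ of them, and the differences $u_{k+L}-u_k$ telescope. The total is at most
$$nLM_t+(n+\tfrac12)\Gamma Lt\le31n^2LM_t\le186\,n^3/B.$$

*Step 4: assembling the plan.* Let $b$ be the last block endpoint not exceeding $H-a-H/B$. Apply $\Phi_0$ and then the blocks up to $b$. The resulting plan $\Phi$ has length at most $H$.

There are at most $2+4\log_2B$ values of $t$, each with at most $B$ blocks. So $\Phi$ has $O(B\log B)$ pieces. By Steps 1 and 3 and by (10),
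$$\Phi v_0\ge v_{a+b}-O(n^3\log B/B).$$
Every block has length at most $H/B$, so $H-a-b\le2H/B$. Theorem 5 then gives $v_{a+b}\ge v_H-29n/B$, which completes the proof. ∎
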